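\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb R}
\title{Shape Preservation in Panel Data Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether estimating individual fixed effects can create the heterogeneity across quantiles that panel quantile regression is used to detect. We study the unsmoothed profiled estimator with one regressor, exogenous or instrumented, in serially independent panels. If the population moment is monotone in the slope, as it always is in the exogenous case, then for every number of periods $T\ge2$ the large-$n$ limit at quantile $\tau$ is $\beta(\varphi_T(\tau))$, where $\beta$ is the true slope function and $\varphi_T$ is nondecreasing. The incidental parameter bias therefore preserves sign, monotonicity and unimodality, and it cannot increase total variation. For a strictly monotone slope, every increasing relabeling of the levels $k/T$ occurs in some instrumental variables design. An invertible recombination of the rank scores keeps the property if and only if it is totally nonnegative, so no such correction can both remove the leading bias and preserve shape. We also obtain a range guarantee under arbitrary serial dependence, and finite-sample tests of shape for mixing panels.
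\end{abstract}

\section{Introduction}

Quantile regression (QR), introduced by Koenker and Bassett (1978), shows how the effect of a regressor changes along the outcome distribution. The conclusions drawn from it are often qualitative: the effect is positive throughout, or falls with the quantile index, or peaks in the middle. In panel data, following Koenker (2004), each of the $n$ individuals receives its own intercept. Estimating these intercepts from $T$ observations biases the slope.

This incidental parameter bias has mostly been studied one quantile at a time and for large $T$. Kato, Galvao, and Montes-Rojas (2012) and Galvao, Gu, and Volgushev (2020) give conditions under which it is negligible. Galvao and Kato (2016) derive its leading term for a smoothed estimator. Arellano, Higgins, and Weidner (2026) and Chiang and Wu (2026) obtain the $1/T$ term without smoothing and propose jackknife corrections. Their approximations reach $n=o(T^3)$ in serially independent panels with smooth densities.

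For fixed $T$, Rosen (2012) and Khan and Tamer (2026) study identification. The fixed-effects estimator itself is understood in two special cases. When $T=2$ it does not depend on the quantile index (Graham, Hahn, and Powell 2009). When the true slope is constant across quantiles, its estimating equation is unbiased (Arellano et al.\ 2026; Chiang and Wu 2026).

Galvao, Hounyo, and Lin (2026) treat endogenous regressors by solving every individual's quantile restriction exactly and then pooling the instrument moments. They recall the $T=2$ case, observe that smoothing may reduce the estimated variation across quantiles, and report an empirical slope that is much larger at the lower quartile than at the upper one. Taken together, these points suggest a question about their profiled moment. Profiling can erase a pattern across quantiles. Can it also create one, or reverse one?

The paper offers three contributions. First, we answer the question for every $T$ when there is one regressor and the data are independent over time. Let $\beta(\cdot)$ be the true slope function and $\beta_T(\cdot)$ the large-$n$ limit of the unsmoothed estimator. If the population moment is monotone in the slope, then
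\[
\beta_T(\tau)=\beta(\varphi_T(\tau))\qquad\text{for a nondecreasing }\varphi_T .
\]
Monotonicity of the moment is automatic for fixed-effects QR, and for a binary treatment with a monotone first stage. Every rise or fall in $\beta_T$ is thus present in $\beta$, with the same size and in the same order. No smoothness is needed, and the quantile model may be misspecified. Conversely, for a strictly monotone slope, the values $\varphi_T(k/T)$ can be any increasing sequence.

Second, we determine which corrections keep this guarantee. Among invertible linear recombinations of the rank scores, they are exactly the totally nonnegative ones. Each of these only relabels the uncorrected limit once more, and none removes the $1/T$ bias.

Third, we treat serial dependence. With a strictly exogenous instrument and a monotone first stage, the limit stays within the range of the causal effects, for any dependence, any bandwidth and any nonnegative kernel. Dependence can reverse the order across quantiles. We show that giving separate intercepts to interleaved subpanels restores the order up to the mixing coefficient, which yields finite-sample tests of shape.

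Our starting point is not new. Arellano et al.\ (2026, Theorem 2) and Chiang and Wu (2026, Lemma C.1) show that the expected profiled moment is a beta-weighted average of population moments over quantile levels, and they expand this average around $\tau$. We instead study the zeros of these averages jointly across $\tau$. The variation diminishing property of the beta kernel is classical (Karlin 1968), and our ordering argument is a nonlinear relative of corner cutting for B\'ezier curves (Goodman and Micchelli 1988). The second contribution uses the optimality of the Bernstein basis, proved by Carnicer and Pe\~na (1993, 1994). To our knowledge the theorems below are new.

Section \ref{sec:model} sets out the model and Section \ref{sec:est} the estimators. Section \ref{sec:main} contains the main results and Section \ref{sec:inf} the tests. Section \ref{sec:ex} gives counterexamples, and Section \ref{sec:end} concludes. Proofs are in the Appendix.

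We write $1\{\cdot\}$ for an indicator and $\TV(f)$ for the total variation of $f$ on $(0,1)$. A matrix is \emph{totally nonnegative} if all its minors are nonnegative.

\section{Model and identification}\label{sec:model}

We observe a scalar outcome $y_{it}$, regressor $x_{it}$ and instrument $z_{it}$ for $i\le n$ and $t\le T$. Their joint law does not depend on $t$ but may depend on $i$ in any way. The exogenous case is $z_{it}=x_{it}$. If several instruments are available, $z_{it}$ is a combination of them that is held fixed across quantiles.

For a candidate slope $b$, let $e_{it}(b)=y_{it}-bx_{it}$ have continuous distribution function $F_{ib}$. At level $v\in(0,1)$, the fixed effect $\alpha_i(b,v)$ solves $F_{ib}(\alpha)=v$. The profiled population moment of Galvao et al.\ (2026) is
\begin{align}
m(b,v)&=\frac1n\sum_{i=1}^n\E\bigl[z_{it}\bigl(1\{e_{it}(b)\le\alpha_i(b,v)\}-v\bigr)\bigr]\notag\\
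&=\frac1n\sum_{i=1}^n\E\bigl[z_{it}\bigl(1\{F_{ib}(e_{it}(b))\le v\}-v\bigr)\bigr].\label{eq:m}
\end{align}
The true slope $\beta(v)$ is the zero of $m(\cdot,v)$. It is the structural slope in the panel version of the model of Chernozhukov and Hansen (2005),
\begin{equation}\label{eq:ivqr}
y_{it}=\alpha_i(U_{it})+\beta(U_{it})x_{it},
\end{equation}
where $U_{it}$ is uniform on $(0,1)$ and independent of $z_{it}$, and the right side is strictly increasing in $U_{it}$. We do not impose \eqref{eq:ivqr}. Without it, $\beta(v)$ is the pseudo-true value that a long panel would estimate.

The main theorem requires $m$ to be nondecreasing in $b$. This holds in two leading cases.

\begin{lemma}[Monotone moments]\label{lem:mono}
Let $z_{it}$ be integrable. Then $m(\cdot,v)$ is nondecreasing for every $v$ if, for each $i$, either
\begin{enumerate}
\item[(a)] $z_{it}=x_{it}$; or
\item[(b)] $x_{it}\in\{0,1\}$ and, for every interval $B$,
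\[
\Cov(z_{it},1\{y_{it}\in B,\,x_{it}=1\})\ge0\ge\Cov(z_{it},1\{y_{it}\in B,\,x_{it}=0\}).
\]
\end{enumerate}
\end{lemma}

Condition (b) follows from the independence and monotonicity assumptions of Imbens and Angrist (1994). Under them, the conditional probability of the first event is nondecreasing in $z_{it}$, and that of the second is nonincreasing.

\section{Estimation}\label{sec:est}

\subsection{The profiled moment}

Let $G$ be a continuous distribution function and $h>0$ a bandwidth. For given $(b,\tau)$, define scores $a_{it}=G((\widehat\alpha_i-e_{it}(b))/h)$, where $\widehat\alpha_i$ is chosen so that
\begin{equation}\label{eq:constraint}
\sum_{t=1}^T(a_{it}-\tau)=0 .
\end{equation}
A solution exists, and the scores do not depend on which solution is taken. The estimator makes
\begin{equation}\label{eq:mhat}
\widehat m(b,\tau)=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^Tz_{it}(a_{it}-\tau)
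\end{equation}
as close to zero as possible. This is the exactly identified estimator of Galvao et al.\ (2026), except that their kernel is of higher order and so takes negative values.

Let $R_{it}(b)$ be the rank of $e_{it}(b)$ within individual $i$, with ties broken by $t$. When the residuals are distinct, the scores converge as $h\to0$ to the rank scores
\begin{equation}\label{eq:rank}
a_{it}=\min\{1,\max\{0,\tau T-R_{it}(b)+1\}\};
\end{equation}
compare Gutenbrunner and Jure\v ckov\'a (1992). We call this the case $h=0$ and use it everywhere except in Theorem \ref{thm:range}. If $h=0$ and $z_{it}=x_{it}$, then \eqref{eq:mhat} is a subgradient of the convex concentrated check loss. Its sign change is the usual fixed-effects QR estimator.

\subsection{Corrected moments}

Any statistic $(nT)^{-1}\sum_{i,t}z_{it}w(R_{it}(b))$ with $\sum_jw(j)=0$ equals
\[
\sum_{j=1}^{T-1}\{w(j)-w(j+1)\}\,\widehat m(b,j/T).
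\]
Arellano et al.\ (2026) use weights of this kind to remove the leading bias. A system of such moments for the levels $k/T$ has the form
\begin{equation}\label{eq:C}
\widehat m^C_k(b)=\sum_{j=1}^{T-1}C_{kj}\,\widehat m(b,j/T),\qquad k=1,\dots,T-1 .
\end{equation}
We call the nonrandom matrix $C$ a \emph{correction} if it is invertible and its rows sum to one. Invertibility means that the $T-1$ weight vectors are linearly independent. The row sums normalize $w(1)-w(T)$ to one. The uncorrected estimator has $C=I$.

\section{Short-panel properties}\label{sec:main}

\subsection{Profiled moment representation}

Put $\mu_T(b,\tau)=\E\widehat m(b,\tau)$. By \eqref{eq:rank}, $\mu_T(b,\cdot)$ is linear between consecutive points $k/T$ and vanishes at $0$ and $1$. Let $p_{T,k}(v)\propto v^{k-1}(1-v)^{T-k-1}$ be the Beta$(k,T-k)$ density. For serially independent data, the identity of Arellano et al.\ (2026) and Chiang and Wu (2026) reads
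\begin{equation}\label{eq:beta}
\mu_T(b,k/T)=\int_0^1m(b,v)\,p_{T,k}(v)\,dv,\qquad k=1,\dots,T-1 .
\end{equation}
Indeed, almost surely $R_{it}(b)\le k$ if and only if the uniform variable $F_{ib}(e_{it}(b))$ is at most the $k$th smallest of its $T-1$ companions. That order statistic is independent of observation $t$, has density $p_{T,k}$, and has mean $k/T$.

We write $\beta_T(\tau)$ for the zero of $\mu_T(\cdot,\tau)$. If individuals are sampled from a population with $\E|z_{it}|<\infty$, averages over $i$ become expectations and the proofs are unchanged. In that case $\beta_T(\tau)$ is the probability limit of the estimator for fixed $T$, on any compact parameter set containing it. This follows from Newey and McFadden (1994, Theorem 2.6), because each individual's moment has an integrable envelope and is almost surely continuous at each $b$.

\subsection{Assumptions}

\begin{description}
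\item[(A1)] Individuals are independent, and for each $i$ the observations are independent and identically distributed over $t$.
\item[(A2)] For each $i$, $\E|z_{it}|<\infty$, and $F_{ib}$ is continuous for every $b\in\R$.
\item[(A3)] For each $v\in(0,1)$, $m(\cdot,v)$ is nondecreasing and has exactly one zero, $\beta(v)$.
\item[(A4)] For each $i$, $y_{it}=g_{it}(x_{it})$ and $x_{it}=\chi_{it}(z_{it})$, where the random functions $(g_{it},\chi_{it})_{t\le T}$ on $\R$ are jointly independent of $(z_{it})_{t\le T}$. Each $\chi_{it}$ is nondecreasing, and all difference quotients of $g_{it}$ lie in $[\underline b,\overline b]$. The variables $z_{i1},\dots,z_{iT}$ have the same integrable marginal law.
\item[(A5)] Individuals are independent and $0\le z_{it}\le1$. Each individual's process is strictly stationary, with absolute regularity ($\beta$-mixing) coefficient at most $\lambda(L)$ at lag $L$.
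\end{description}

The main results use (A1)--(A3). These require no densities and no moments of the outcome. In the cases of Lemma \ref{lem:mono}, (A3) only says that the slope is identified in a long panel.

Assumptions (A4) and (A5) are two separate replacements for (A1). The first allows any serial dependence and nonlinear effects, but it requires a strictly exogenous instrument. The second allows lagged outcomes and lagged instruments.

\subsection{Relabeling of the quantiles}

\begin{theorem}[Relabeling]\label{thm:main}
Let (A1)--(A3) hold and $T\ge2$. Then $\mu_T(\cdot,\tau)$ has exactly one zero for every $\tau\in(0,1)$, and the following hold.
\begin{enumerate}
\item[(i)] There is a nondecreasing $\varphi_T:(0,1)\to(0,1)$, strictly increasing on $\{1/T,\dots,(T-1)/T\}$, such that
\[
\beta_T(\tau)=\beta(\varphi_T(\tau))\qquad\text{for all }\tau\in(0,1).
\]
\item[(ii)] With the one-period laws held fixed, $\beta_{T+1}(k/T)=\beta_T(k/T)$ for $1\le k<T$, and
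\[
0=\TV(\beta_2)\le\TV(\beta_3)\le\cdots,\qquad\lim_{T\to\infty}\TV(\beta_T)=\TV(\beta)\in[0,\infty].
\]
\end{enumerate}
\end{theorem}

In particular, if $\beta$ is positive, monotone or unimodal, then so is $\beta_T$. The variation seen in a short panel is a lower bound for the true variation, and each added period can only tighten the bound.

\begin{remark}
The mean value theorem alone shows that each $\beta_T(\tau)$ is some value of $\beta$. The content of (i) is that these values can be taken in order. This survives pooling over arbitrarily different individuals because the weights in \eqref{eq:beta} are the same for all of them.
\end{remark}

For a strictly monotone slope, the order is the only restriction on the grid.

\begin{theorem}[Converse]\label{thm:conv}
Let $\beta$ be continuous and strictly monotone on $(0,1)$, let $T\ge2$, and let $0<v_1<\dots<v_{T-1}<1$. There is a panel satisfying \eqref{eq:ivqr} and (A1)--(A3), with a binary regressor and slope function $\beta$, in which $\beta_T(k/T)=\beta(v_k)$ for every $k$.
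\end{theorem}

Thus these assumptions alone do not bound $|\varphi_T(\tau)-\tau|$. They also allow the gap between two given quartiles to be overstated. What they guarantee is that the same gap occurs between two quantiles in the same order.

A weaker conclusion holds without monotonicity of the moment, which is not automatic for a continuous endogenous regressor.

\begin{proposition}\label{prop:sign}
Under (A1)--(A2), for every $b$ there are $0<v_1<\dots<v_{T-1}<1$, depending on $b$, such that $\mu_T(b,k/T)=m(b,v_k)$ for all $k$. Consequently, if $m(b,v)$ has the sign of $b-\beta(v)$ and $\beta$ is nondecreasing, there are no $b$ and $k<l$ with $\mu_T(b,k/T)<0<\mu_T(b,l/T)$.
\end{proposition}

\subsection{Shape-preserving corrections}

Call a correction $C$ \emph{shape preserving} if, in every panel satisfying (A1)--(A3), there are $v_1<\dots<v_{T-1}$ such that $\E\widehat m_k^C(\beta(v_k))=0$ for all $k$. This is a weak requirement, since it allows the most favorable zero to be chosen when there are several.

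\begin{theorem}[Characterization]\label{thm:corr}
A correction is shape preserving if and only if it is totally nonnegative. In that case, under (A1)--(A3), each $\E\widehat m^C_k$ has a unique zero $b_k^C$, and the following hold.
\begin{enumerate}
\item[(i)] There are $\tau_1<\dots<\tau_{T-1}$ with $b_k^C=\beta_T(\tau_k)$ for all $k$.
\item[(ii)] Let $\tau=k/T$ and $y_{it}=U_{it}+\varepsilon(U_{it}-\tau)^2x_{it}$, where $x_{it}=z_{it}$ is Bernoulli$(1/2)$ and independent of $U_{it}$. As $\varepsilon\downarrow0$,
\[
b_k^C-\beta(\tau)=\varepsilon B_k(C)+o(\varepsilon),\qquad B_k(C)\ge\frac{\tau(1-\tau)}{T+1}.
\]
Equality holds if and only if row $k$ of $C$ is row $k$ of the identity.
\end{enumerate}
\end{theorem}

By (i), the uncorrected estimator recovers at least as much of the true variation as any shape-preserving correction. By (ii), a correction that lowers $B_k$ at even one level is not shape preserving. The proof shows that the failure then occurs already in a correctly specified model with an exogenous binary regressor.

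\subsection{Serial dependence and smoothing}

\begin{theorem}[Range]\label{thm:range}
Let (A4) hold. For every $T\ge2$, $\tau\in(0,1)$, $h\ge0$ and continuous distribution function $G$,
\[
\E\widehat m(b,\tau)\le0\quad\text{if }b\le\underline b,\qquad
\E\widehat m(b,\tau)\ge0\quad\text{if }b\ge\overline b .
\]
Hence, if the expected moment is continuous in $b$ and has a unique zero, that zero lies in $[\underline b,\overline b]$.
\end{theorem}

Identity \eqref{eq:beta} is unavailable here. The proof uses only the exact constraint \eqref{eq:constraint} and the monotonicity of the scores. The result is a short-panel quantile counterpart of the nonnegative weighting of linear instrumental variables (Angrist, Graddy, and Imbens 2000).

\section{Practical inference}\label{sec:inf}

Sign, constancy, monotonicity and unimodality survive relabeling, so they can be tested without bias correction. To allow for dependence, write $T=JL$ with $J\ge2$, and split each individual's record into the $L$ subpanels
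\[
\{l,\,l+L,\dots,l+(J-1)L\},\qquad l=1,\dots,L .
\]
Compute \eqref{eq:mhat} with $h=0$ on each subpanel, and let $\widetilde m(b,\tau)$ be the average of the $L$ results. With monthly data and $L=12$, this amounts to using individual-by-calendar-month intercepts. For levels $\tau_1<\dots<\tau_p$ and $\kappa\in(0,1)$, set
\[
\mathcal C_j=\{b:|\widetilde m(b,\tau_j)|\le\delta\},\qquad\delta=\sqrt{\frac{\log(2p/\kappa)}{2nJ}} .
\]
Below, $\mu_J$ refers to a serially independent panel of length $J$ with the same one-period laws.

\begin{theorem}[Finite-sample inference]\label{thm:inf}
Under (A2), (A3) and (A5), there are nonrandom $v_1\le\dots\le v_p$ such that
\[
P\bigl(\beta(v_j)\in\mathcal C_j\text{ for all }j\bigr)\ge1-\kappa-nT\lambda(L).
\]
Any fixed $b$ with $|\mu_J(b,\tau_j)|>2\delta$ lies outside $\mathcal C_j$ with probability at least $1-\kappa-nT\lambda(L)$.
\end{theorem}

For example, reject the hypothesis that $\beta$ is nondecreasing if $\mathcal C_j$ lies entirely above $\mathcal C_l$ for some $j<l$. This test has size at most $\kappa+nT\lambda(L)$. Likewise, the sum of the distances between consecutive sets is a lower confidence bound for $\TV(\beta)$.

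Under serial independence, take $L=1$. Then $\delta$ is of order $(nT)^{-1/2}$, and no relation between $n$ and $T$ is needed. Under geometric mixing it suffices to take $L$ of order $\log(nT)$.

\begin{remark}
What matters is that all intercepts are fitted to the same number of observations. Serially independent data that are unbalanced, or that contain discrete exogenous controls, can be arranged in groups of $J$ observations sharing an individual and a value of the controls. Conditionally on the grouping, each group then plays the role of an individual.
\end{remark}

\section{Counterexamples}\label{sec:ex}

\subsection{Serial dependence can reverse a monotone slope}

Let $T=3$, and let $x_t=z_t$ be independent Bernoulli$(1/2)$ variables, independent of $(U_1,U_2,U_3)$. Cut $(0,1)$ at $1/6$, $1/2$ and $5/6$ into intervals $I_1,\dots,I_4$. With probability $1/2$, draw the three $U_t$ independently and uniformly from $I_1,I_2,I_2$, in random order. Otherwise draw them from $I_3,I_3,I_4$. The $U_t$ are exchangeable and uniform on $(0,1)$. In \eqref{eq:ivqr}, take $\beta(u)=u$ and $\alpha(u)=u+10j$ on $I_j$.

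At $b=1/2$, residuals from different intervals are ordered regardless of $x$. Only the comparison within the repeated interval contributes to the expected moment. The pair in $I_3$ competes for rank one, and $x_t=1$ raises its residuals. The pair in $I_2$ competes for rank two, and $x_t=1$ lowers its residuals. Therefore
\[
\mu_3(1/2,1/3)<0<\mu_3(1/2,2/3).
\]
These moments are nondecreasing in $b$. So every zero at $\tau=1/3$ exceeds every zero at $\tau=2/3$, although $\beta$ is increasing. The strict inequalities survive if $\alpha$ is made continuous and strictly increasing by a change on a set of small measure, and then (A2)--(A4) hold.

\subsection{A lagged outcome can move the limit out of the range}

Let $y_0,\dots,y_T$ be independent standard normal variables and $x_t=z_t=y_{t-1}$, so that $\beta\equiv0$. Exchangeability and \eqref{eq:constraint} give
\[
\mu_T(0,k/T)=-T^{-1}\E\bigl[y_1\bigl(1\{R_1(0)\le k\}-k/T\bigr)\bigr]>0 .
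\]
Every zero is therefore negative. This is the bias of Nickell (1981).

\subsection{A second regressor can create any sign pattern}

Use Theorem \ref{thm:conv} to build two panels with the same strictly increasing $\beta$ and with limits $b_k^A$ and $b_k^B$ at the levels $k/T$. Pool them, with regressors $(0,x)$ and instruments $(0,z)$ in the first, and regressors $(x,x)$ and instruments $(z,0)$ in the second. The true slope vector is $(0,\beta(v))$. The limit of the first coefficient is $b_k^B-b_k^A$, which can have any sequence of signs.

\section{Concluding remarks}\label{sec:end}

With one regressor, serially independent data and a monotone moment, the incidental parameter bias of profiled quantile regression is an order-preserving relabeling of the quantiles. A short panel may misplace a feature of the slope function or miss it, but its limit contains no feature that the truth lacks. Within the class of invertible rank-score corrections, removing the leading bias gives up this guarantee.

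The counterexamples show that the conclusion does not extend, without further conditions, to dependent data or several regressors. Our theorems also do not cover higher-order kernels or GMM weights that vary with $\tau$. It remains open which forms of serial dependence preserve the order, and which relabelings are attainable when the slope is not monotone.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

Throughout, $q=T-1$ and $\psi_k(b)=\mu_T(b,k/T)$. The index $i$ is dropped when only one individual is involved.

\subsection{Proof of Lemma \ref{lem:mono}}

Let $b<b'$, let $a$ and $a'$ be $v$-quantiles of $e(b)$ and $e(b')$, and put
\[
\Delta=1\{y\le a'+b'x\}-1\{y\le a+bx\}.
\]
Then $\E\Delta=0$, and the individual's moment changes by $\E[z\Delta]=\Cov(z,\Delta)$. The two lines cross at some $x_0$, with $\Delta\ge0$ for $x\ge x_0$ and $\Delta\le0$ for $x\le x_0$.

In case (a), $\E[x\Delta]=\E[(x-x_0)\Delta]\ge0$. In case (b), if $x_0\notin(0,1)$, then $\Delta$ has one sign and so vanishes almost surely. Otherwise $\Delta=1\{y\in B_1,x=1\}-1\{y\in B_0,x=0\}$ for two intervals $B_0$ and $B_1$, and $\Cov(z,\Delta)\ge0$. \qed

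\subsection{An ordered mean value lemma}

Call a function on $\R$ \emph{regular} if it is continuous, nondecreasing and has exactly one zero. A comparison of signs gives the following fact.
\begin{quote}
(B) If two regular functions have the same zero, it is the only zero of any positive combination of them. Otherwise, every zero of such a combination lies strictly between their zeros.
\end{quote}

\begin{lemma}\label{lem:one}
Let $I$ be an open interval and let $M:\R\times I\to\R$ be continuous. Suppose that each $M(\cdot,r)$ is regular with zero $\gamma(r)$, and that each $M(b,\cdot)$ is integrable. Then $\gamma$ is continuous, $\psi=\int_IM(\cdot,r)\,dr$ is regular, and its zero is $\gamma(w)$ for some $w\in I$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, the functions $M(\gamma(r)\pm\varepsilon,\cdot)$ keep their strict signs near $r$. Hence $\gamma$ is continuous.

The function $\psi$ is nondecreasing. It is continuous by dominated convergence, since $|M(b,r)|\le|M(b_0,r)|+|M(b_1,r)|$ for $b_0\le b\le b_1$. Monotone convergence gives $\psi(-\infty)<0<\psi(+\infty)$, so $\psi$ has a zero $c$. The continuous function $M(c,\cdot)$ integrates to zero and therefore vanishes at some $w\in I$. Thus $c=\gamma(w)$.

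If $c'$ is also a zero, then $M(c',\cdot)-M(c,\cdot)$ is continuous, has one sign and integrates to zero. It vanishes identically, so $M(c',w)=0$ and $c'=c$.
\end{proof}

\begin{lemma}\label{lem:ord}
Let $M$ be as in Lemma \ref{lem:one} with $I=(0,\infty)$, let $N\ge1$, and suppose that $\int_0^\infty(1+r)^{N-1}|M(b,r)|\,dr<\infty$ for every $b$. For $k=1,\dots,N$, let $b_k$ be the zero of $\int_0^\infty r^{k-1}M(\cdot,r)\,dr$. Then there are $0<r_1<\dots<r_N$ with $b_k=\gamma(r_k)$.
\end{lemma}

\begin{proof}
We use induction on $N$. The case $N=1$ is Lemma \ref{lem:one}. For $N\ge2$, put
\[
\overline M(b,s)=\int_s^\infty M(b,r)\,dr,\qquad s\ge0 .
\]
This function is jointly continuous by dominated convergence. By Lemma \ref{lem:one}, $\overline M(\cdot,s)$ is regular; call its zero $\eta(s)$. Fubini's theorem gives $\int_0^\infty(1+s)^{N-2}|\overline M(b,s)|\,ds<\infty$ and
\[
\int_0^\infty r^{k-1}M(b,r)\,dr=(k-1)\int_0^\infty s^{k-2}\,\overline M(b,s)\,ds,\qquad2\le k\le N .
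\]
The induction hypothesis, applied to $\overline M$, yields $0<s_2<\dots<s_N$ with $b_k=\eta(s_k)$. Also $b_1=\eta(s_1)$ with $s_1=0$.

We now choose $r_N>\dots>r_1$ with $r_k>s_k$ and $\gamma(r_k)=b_k$. Lemma \ref{lem:one} on $(s_N,\infty)$ supplies $r_N$. Given $r_{k+1}$, write
\[
\overline M(\cdot,s_k)=\int_{s_k}^{s_{k+1}}M(\cdot,r)\,dr+\overline M(\cdot,s_{k+1}).
\]
The first term is regular, with zero $\gamma(w)$ for some $w\in(s_k,s_{k+1})$. The second has zero $\gamma(r_{k+1})$, and $w<s_{k+1}<r_{k+1}$. If these two zeros coincide, take $r_k=w$. Otherwise $b_k$ lies strictly between them by (B), and the intermediate value theorem gives $r_k\in(w,r_{k+1})$ with $\gamma(r_k)=b_k$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:sign}}

By (A2) and dominated convergence, $F_{ib}(a)$ is jointly continuous in $(a,b)$. Hence $F_{ib}(e_{it}(b))$ is continuous in $b$, and it is uniformly distributed. A second use of dominated convergence in \eqref{eq:m} shows that $m$ is jointly continuous. It is also bounded.

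By \eqref{eq:beta} and linear interpolation, $\mu_T(\cdot,\tau)$ integrates $m$ against a polynomial weight that is positive on $(0,1)$. Lemma \ref{lem:one} shows that $\mu_T(\cdot,\tau)$ is regular, and that $\beta$ and $\beta_T$ are continuous.

\textbf{Part (i).} Substitute $v=r/(1+r)$ in \eqref{eq:beta}. Up to a positive constant,
\[
\psi_k(b)=\int_0^\infty r^{k-1}M(b,r)\,dr,\qquad M(b,r)=(1+r)^{-T}\,m\Bigl(b,\frac r{1+r}\Bigr).
\]
Lemma \ref{lem:ord} applies with $N=q$. It gives $0<v_1<\dots<v_q<1$ with $b_k:=\beta_T(k/T)=\beta(v_k)$.

For $\tau\le1/T$ the moment is a positive multiple of $\psi_1$, and we set $\varphi_T(\tau)=v_1$. For $\tau\ge q/T$ we likewise set $\varphi_T(\tau)=v_q$. Now let $\tau=(k+\theta)/T$ with $1\le k<q$ and $0\le\theta<1$, so that
\[
\mu_T(\cdot,\tau)=(1-\theta)\psi_k+\theta\psi_{k+1}.
\]
Its zero $c$ lies between $b_k$ and $b_{k+1}$. If $b_k\le b_{k+1}$, then $\psi_k(c)\ge0\ge\psi_{k+1}(c)$, so raising $\theta$ cannot lower the zero. The other case is symmetric. Thus $\beta_T$ moves monotonically from $b_k$ to $b_{k+1}$. Define
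\[
\varphi_T(\tau)=\min\{v\in[v_k,v_{k+1}]:\beta(v)=\beta_T(\tau)\}.
\]
This is the first passage time of the continuous function $\beta$ to a level that moves monotonically away from $\beta(v_k)$. It is therefore nondecreasing in $\theta$, and it equals $v_k$ at $\theta=0$.

\textbf{Part (ii).} We have $vp_{T,k}=(k/T)p_{T+1,k+1}$ and $(1-v)p_{T,k}=(1-k/T)p_{T+1,k}$. Adding these and using \eqref{eq:beta},
\[
\mu_T\Bigl(b,\frac kT\Bigr)=\Bigl(1-\frac kT\Bigr)\mu_{T+1}\Bigl(b,\frac k{T+1}\Bigr)+\frac kT\,\mu_{T+1}\Bigl(b,\frac{k+1}{T+1}\Bigr)=\mu_{T+1}\Bigl(b,\frac kT\Bigr),
\]
because $(k+k/T)/(T+1)=k/T$. So $\beta_{T+1}(k/T)=b_k$. Since $\beta_T$ is monotone between grid points and constant beyond them,
\[
\TV(\beta_T)=\sum_{k<q}|b_{k+1}-b_k|\le\TV(\beta_{T+1}).
\]
Part (i) gives $\TV(\beta_T)\le\TV(\beta)$. As $T\to\infty$, the beta weights concentrate at $\tau$. Hence $\mu_T(b,\tau)\to m(b,\tau)$ for every $b$, and $\beta_T(\tau)\to\beta(\tau)$. Total variation is lower semicontinuous under pointwise convergence, which gives the limit.

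\textbf{Proposition \ref{prop:sign}.} Fix $b$ and apply Lemma \ref{lem:ord} to
\[
M(c,r)=(1+r)^{-T}\{c-m(b,r/(1+r))\}.
\]
The zero of the $k$th integral is $c=\mu_T(b,k/T)$, which proves the first claim. The inequalities in the second claim would give $\beta(v_k)>b>\beta(v_l)$ with $v_k<v_l$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}

\textbf{A class of designs.} Let $z$ be Bernoulli$(1/2)$ and independent of $(U,D)$, where $U$ is uniform, $D\in\{0,1\}$, and $P(D=1\mid U=u)=\pi(u)>0$. Put
\begin{equation}\label{eq:design}
x=zD,\qquad y=\alpha(U)+\beta(U)x,
\end{equation}
with $\alpha$ and $\alpha+\beta$ continuous and strictly increasing. This design satisfies \eqref{eq:ivqr}, (A2) and Lemma \ref{lem:mono}(b). Writing $F_b$ for the distribution function of $e(b)$,
\begin{equation}\label{eq:4m}
4m(b,v)=\int_0^1\pi(u)\bigl[1\{F_b(\alpha(u)+\beta(u)-b)\le v\}-1\{F_b(\alpha(u))\le v\}\bigr]du .
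\end{equation}
Equivalently, let $a$ be a $v$-quantile of $e(b)$, and put $u_0=P(\alpha(U)\le a)$ and $u_1=P(\alpha(U)+\beta(U)-b\le a)$. Then
\begin{equation}\label{eq:u01}
4m(b,v)=\int_{u_0}^{u_1}\pi(u)\,du .
\end{equation}
This vanishes exactly when $u_0=u_1$. In that case both equal $v$, so $a=\alpha(v)$ and $b=\beta(v)$. Conversely, $m(\beta(v),v)=0$. Hence (A3) holds for each design, and for any panel of such designs with a common $\beta$.

Replacing $(x,z)$ by $(1-x,-z)$ changes the sign of both $\beta$ and $\beta_T$, so we may assume that $\beta$ is increasing. Put $b_k=\beta(v_k)$, and attach to each design the vector $(\psi_k(b_k))_{k\le q}$. Let $\mathcal K\subset\R^q$ be the set of nonempty finite positive combinations of these vectors.

It suffices to show that $0\in\mathcal K$. Given such a combination, take one individual of each design and multiply its instrument by its coefficient. The pooled moments then vanish at the $b_k$. The panel may be replicated to make $n$ as large as desired.

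\textbf{Limit vectors.} Let $\alpha$ map $(0,1)$ onto $\R$, with inverse $H$. Let $\pi=\varepsilon\rho$ for a bounded positive density $\rho$, and let $P_k$ be the distribution function of $p_{T,k}$. Integrating \eqref{eq:4m} against $p_{T,k}$ gives
\[
\frac{4\psi_k(b)}\varepsilon=\int_0^1\rho(u)\bigl[P_k(F_b(\alpha(u)))-P_k(F_b(\alpha(u)+\beta(u)-b))\bigr]du .
\]
Here $\sup|F_b-H|\le\varepsilon$. Let $\varepsilon\to0$, and then let $\rho$ concentrate at a point $t\in(0,1)$. It follows that the closed convex cone $\overline{\mathcal K}$ contains
\begin{equation}\label{eq:vec}
\bigl(P_k(t)-P_k(s_k)\bigr)_{k\le q},\qquad s_k=H(\alpha(t)+\beta(t)-b_k).
\end{equation}

Fix $j\le q$ and take $t<v_1$. Then $0>\beta(t)-b_1>\dots>\beta(t)-b_q$. Any $t>s_1>\dots>s_q>0$ is therefore obtained by choosing $\alpha$ with $\alpha(t)=0$ and $\alpha(s_k)=\beta(t)-b_k$. Send $s_k\to t$ for $k<j$ and $s_k\to0$ for $k\ge j$. The vector \eqref{eq:vec} tends to $(P_k(t)1\{k\ge j\})_k$. Since $P_k(t)$ is of exact order $t^k$ as $t\to0$, dividing by $P_j(t)$ and letting $t\to0$ gives the $j$th unit vector.

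For $t>v_q$, any $1>s_1>\dots>s_q>t$ is obtained in the same way. Send $s_k\to1$ for $k\le j$ and $s_k\to t$ for $k>j$. The limit is $(-\{1-P_k(t)\}1\{k\le j\})_k$. Since $1-P_k(t)$ is of exact order $(1-t)^{T-k}$ as $t\to1$, dividing by $1-P_j(t)$ and letting $t\to1$ gives minus the $j$th unit vector.

Thus $\overline{\mathcal K}=\R^q$. A dense convex subset of $\R^q$ is the whole space, so $0\in\mathcal K$. \qed

\subsection{Proof of Theorem \ref{thm:corr}}

We use two published results.
\begin{description}
\item[(F1)] (Whitney 1952; Loewner 1955.) Every invertible totally nonnegative matrix is a product of positive diagonal matrices and of matrices that differ from the identity by one positive entry adjacent to the diagonal.
\item[(F2)] (Carnicer and Pe\~na 1993, 1994.) Let $f_1,\dots,f_q$ be a basis of the polynomials of degree at most $q-1$, such that $(f_k(t_l))_{k,l}$ is totally nonnegative whenever $0\le t_1<\dots<t_q\le1$. Then the matrix of coefficients of the $f_k$ in the Bernstein basis $v^{j-1}(1-v)^{q-j}$, $j=1,\dots,q$, is totally nonnegative.
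\end{description}

\textbf{Sufficiency and part (i).} Let $C$ be totally nonnegative, and apply its factors in (F1) one at a time to $(\psi_1,\dots,\psi_q)'$. At every stage, each entry is a nonzero nonnegative combination of the $\psi_j$. It is therefore regular by Lemma \ref{lem:one}.

Let $\gamma$ be either $\beta$ or $\beta_T$. Initially the zeros are $\gamma(t_1),\dots,\gamma(t_q)$ for some $t_1<\dots<t_q$. A diagonal factor changes no zero. Any other factor adds a positive multiple of entry $k\pm1$ to entry $k$. By (B), the $k$th zero either stays fixed or moves strictly between $\gamma(t_k)$ and $\gamma(t_{k\pm1})$. In the latter case, the intermediate value theorem supplies a new $t_k$ strictly between the old $t_k$ and $t_{k\pm1}$. The points stay strictly ordered, which proves both claims.

\textbf{A local expansion.} Suppose that $C$ is shape preserving. Put $f_k=\sum_jC_{kj}p_{T,j}$, so that $\int f_k=1$ and $\E\widehat m_k^C(b)=\int m(b,v)f_k(v)\,dv$.

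For $g\in C^1[0,1]$ and small $\varepsilon>0$, use the design \eqref{eq:design} with $\pi\equiv1$, $\alpha(u)=u$ and $\beta=\varepsilon g$. At $b=\varepsilon c$, \eqref{eq:u01} gives $4m=u_1-u_0$, where
\[
u_0+u_1=2v,\qquad|u_1-u_0|\le\varepsilon\sup|g-c| .
\]
For fixed $v$ and small $\varepsilon$, both $u_0$ and $u_1$ lie in $(0,1)$, and then $u_1-u_0=\varepsilon\{c-g(u_1)\}$. By bounded convergence, whenever $c_\varepsilon\to c$,
\begin{equation}\label{eq:local}
4\varepsilon^{-1}\E\widehat m_k^C(\varepsilon c_\varepsilon)\to c-\int_0^1gf_k .
\end{equation}
Shape preservation gives zeros $\varepsilon g(v_k^\varepsilon)$ with $v_1^\varepsilon<\dots<v_q^\varepsilon$. Passing to a convergent subsequence in \eqref{eq:local}, we find $0\le v_1\le\dots\le v_q\le1$ with
\begin{equation}\label{eq:lin}
\int_0^1gf_k=g(v_k),\qquad k=1,\dots,q .
\end{equation}

\textbf{Necessity.} The next step is the classical passage from sign changes to minors; see Karlin (1968, Chapter 5). We show by induction on $s$ that $\det A\ge0$ for every matrix $A=(f_{k_a}(t_l))_{a,l\le s}$ with $k_1<\dots<k_s$ and $0<t_1<\dots<t_s<1$. The minor of order zero is one.

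Assume that $\det A\ne0$. Let $S=\operatorname{diag}(1,-1,1,\dots)$, take $w\in\R^s$ with positive entries, and put $\theta=A^{-1}Sw$. Let $g=\sum_l\theta_l\phi_l$, where the $\phi_l$ are smooth probability densities supported on disjoint intervals around the $t_l$. If the intervals are short enough, $\int gf_{k_a}$ has the sign of $(A\theta)_a$, which is $(-1)^{a-1}$.

By \eqref{eq:lin}, $g$ takes the signs $+,-,+,\dots$ at $s$ increasing points. It has one sign on each of the $s$ intervals and vanishes elsewhere. Hence $\theta_l$ has sign $(-1)^{l-1}$. So $SA^{-1}Sw$ is positive for every positive $w$, and all entries of $SA^{-1}S$ are nonnegative. These entries are the minors of $A$ of order $s-1$, divided by $\det A$. Those minors are nonnegative by induction and are not all zero. Therefore $\det A>0$.

By continuity the inequality extends to $t_l\in[0,1]$. Since $C$ is invertible, the $f_k$ form a basis of the polynomials of degree at most $q-1$. The $p_{T,j}$ are positive multiples of the Bernstein basis, so (F2) shows that $C$ is totally nonnegative.

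\textbf{Part (ii).} Take $g(v)=(v-k/T)^2$, so that $\beta(k/T)=0$. The ratio $b_k^C/\varepsilon$ lies in the range of $g$. By \eqref{eq:local}, it converges to $B_k(C)=\sum_jC_{kj}\sigma_j$, where
\[
\sigma_j=\int_0^1g\,p_{T,j}=\frac{(j-k)^2}{T^2}+\frac{j(T-j)}{T^2(T+1)} .
\]
For $j\ne k$ we have $|T-j-k|\le T-2$, and so
\[
T^2(T+1)(\sigma_j-\sigma_k)=(T+1)(j-k)^2+(j-k)(T-j-k)>0 .
\]
Row $k$ of $C$ is a probability vector and $\sigma_k=\tau(1-\tau)/(T+1)$. The claim follows. \qed

\subsection{Proof of Theorem \ref{thm:range}}

Regard one individual's scores as functions $a_t(e)$ of the residual vector. We first show that, for any set of periods $A$,
\begin{equation}\label{eq:subs}
e_t'\le e_t\ \text{on }A\ \text{ and }\ e_t'\ge e_t\ \text{off }A
\quad\Longrightarrow\quad\sum_{t\in A}a_t(e')\ge\sum_{t\in A}a_t(e).
\end{equation}
Let $h>0$. If the fitted intercept does not fall in passing from $e$ to $e'$, then no score in $A$ falls. If it does fall, then no score outside $A$ rises, and \eqref{eq:constraint} gives \eqref{eq:subs}.

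Let $h=0$. For each $s\notin A$, the number of members of $A$ ranked below $s$ cannot decrease. Hence, for each $j$, the rank of the $j$th lowest member of $A$ cannot increase. The scores are nonincreasing in the rank, so \eqref{eq:subs} holds again.

Now let $b\ge\overline b$. By (A4), $r_t(c)=g_t(\chi_t(c))-b\chi_t(c)$ is nonincreasing in $c$, and the observed residual is $r_t(z_t)$. Fix $c$, and let $a_t^c$ be the scores of $(r_1(c),\dots,r_T(c))$. Applying \eqref{eq:subs} with $A=\{t:z_t>c\}$ gives
\[
\sum_t1\{z_t>c\}(a_t-\tau)\ge\sum_t1\{z_t>c\}(a_t^c-\tau).
\]
The $a_t^c$ are independent of the instruments, and $P(z_t>c)$ does not depend on $t$. So the right side has mean $P(z_1>c)\E\sum_t(a_t^c-\tau)=0$. Finally, by \eqref{eq:constraint},
\[
\sum_tz_t(a_t-\tau)=\int_\R\sum_t1\{z_t>c\}(a_t-\tau)\,dc .
\]
The integrand is bounded by $T$ and vanishes outside $[\min_tz_t,\max_tz_t]$. Fubini's theorem gives $\E\widehat m(b,\tau)\ge0$. For $b\le\underline b$, each $r_t$ is nondecreasing and the inequalities reverse. \qed

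\subsection{Proof of Theorem \ref{thm:inf}}

Take $v_j=\varphi_J(\tau_j)$ from Theorem \ref{thm:main}, so that $\mu_J(\beta(v_j),\tau_j)=0$.

The law of the $J$ observations in one individual's subpanel is within total variation distance $(J-1)\lambda(L)$ of the product of its marginals. This follows by applying the definition of the mixing coefficient $J-1$ times, as in Yu (1994). Couple each subpanel maximally to a copy with that product law, using independent auxiliary randomness. The copies are independent across individuals. They all agree with the data outside an event of probability at most $nT\lambda(L)$.

For a fixed $b$ and $\tau$, let $X_l$ be the moment computed from the copies of subpanel $l$. It is a function of $nJ$ independent observations and has mean $\mu_J(b,\tau)$.

Suppose that one observation is changed, so that its instrument and score move from $(z,a)$ to $(z',a')$. The other scores of that individual all move in one direction, by $a-a'$ in total. Thus $nJX_l$ changes by
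\[
z'(a'-\tau)+z(\tau-a)+\bar z(a-a')\qquad\text{for some }\bar z\in[0,1].
\]
The three coefficients sum to zero and lie in $[-1,1]$. So the positive ones sum to at most one, and the change is at most one in absolute value.

The bounded differences inequality (McDiarmid 1989), in its exponential moment form, gives
\[
\E\exp\{s(X_l-\mu_J(b,\tau))\}\le\exp\{s^2/(8nJ)\},\qquad s\in\R .
\]
By Jensen's inequality, the average $\overline X$ of $X_1,\dots,X_L$ satisfies the same bound. Hence
\[
P\bigl(|\overline X-\mu_J(b,\tau)|>\delta\bigr)\le2e^{-2nJ\delta^2}=\kappa/p .
\]
A union bound over the pairs $(\beta(v_j),\tau_j)$ and the coupling event proves the first claim. The same inequality at $(b,\tau_j)$ proves the second. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Angrist, J. D., K. Graddy, and G. W. Imbens (2000). The interpretation of instrumental variables estimators in simultaneous equations models with an application to the demand for fish. \emph{Review of Economic Studies} 67, 499--527.
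\item Arellano, M., A. Higgins, and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.
\item Carnicer, J. M. and J. M. Pe\~na (1993). Shape preserving representations and optimality of the Bernstein basis. \emph{Advances in Computational Mathematics} 1, 173--196.
\item Carnicer, J. M. and J. M. Pe\~na (1994). Totally positive bases for shape preserving curve design and optimality of B-splines. \emph{Computer Aided Geometric Design} 11, 633--654.
\item Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73, 245--261.
\item Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.
\item Galvao, A. F., J. Gu, and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics} 218, 178--215.
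\item Galvao, A. F., U. Hounyo, and J. Lin (2026). GMM for panel data quantile regression. arXiv:2610.12824.
\item Galvao, A. F. and K. Kato (2016). Smoothed quantile regression for panel data. \emph{Journal of Econometrics} 193, 92--112.
\item Goodman, T. N. T. and C. A. Micchelli (1988). Corner cutting algorithms for the B\'ezier representation of free form curves. \emph{Linear Algebra and its Applications} 99, 225--252.
\item Graham, B. S., J. Hahn, and J. L. Powell (2009). The incidental parameter problem in a non-differentiable panel data model. \emph{Economics Letters} 105, 181--182.
\item Gutenbrunner, C. and J. Jure\v ckov\'a (1992). Regression rank scores and regression quantiles. \emph{Annals of Statistics} 20, 305--330.
\item Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.
\item Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
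\item Kato, K., A. F. Galvao, and G. V. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. \emph{Journal of Econometrics} 170, 76--91.
\item Khan, S. and E. Tamer (2026). Identification in linear quantile panel models. arXiv:2609.10925.
\item Koenker, R. (2004). Quantile regression for longitudinal data. \emph{Journal of Multivariate Analysis} 91, 74--89.
\item Koenker, R. and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Loewner, C. (1955). On totally positive matrices. \emph{Mathematische Zeitschrift} 63, 338--340.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol.\ 4, 2111--2245. Elsevier.
\item Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica} 49, 1417--1426.
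\item Rosen, A. M. (2012). Set identification via quantile restrictions in short panels. \emph{Journal of Econometrics} 166, 127--137.
\item Whitney, A. M. (1952). A reduction theorem for totally positive matrices. \emph{Journal d'Analyse Math\'ematique} 2, 88--92.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability} 22, 94--116.
\end{list}

\end{document}
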